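# Asymptotically Tight Bounds on the Feedback Capacity of the $(d,\infty)$-RLL Input-Constrained Binary Erasure Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the feedback capacity $C$ of the binary erasure channel with erasure probability $\epsilon\in(0,1)$, when every input 1 must be followed by at least $d$ 0s. We give an explicit quantity $U$, the root of one scalar equation, such that
$$\Big(1-\tfrac52\sqrt{\tfrac{\epsilon(1-\epsilon)}{d+1}}-\tfrac{3}{d+1}\Big)U\le C\le U$$
for all $d$ and $\epsilon$. For fixed $\epsilon$ and $d\to\infty$, we show that $U-C=d^{-2+o(1)}$, whereas the lower bound of Rameshwar and Kashyap (2021) reaches only a fraction $1/(2-\epsilon)$ of $C$. A second lower bound strictly improves theirs for every $d\ge3$ and every $\epsilon$. We also give a necessary and sufficient condition for the capacity formula stated by Rameshwar and Kashyap (2022) to hold. The formula is correct for $d\le2$, and when $\epsilon^d\ge\ln d/\ln(d+1)$. For each $d\ge3$, it fails at all sufficiently small $\epsilon$.

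## I. Introduction

Feedback leaves the capacity of a discrete memoryless channel unchanged [1]. This is no longer so when the inputs obey a constraint of the kind used in recording systems [2]. A basic example is the binary erasure channel (BEC) under the $(d,\infty)$-runlength limited (RLL) constraint, which allows at most one 1 among any $d+1$ consecutive inputs.

The feedback capacity $C$ of this channel was found for $d=1$ by Sabag, Permuter and Kashyap [3]. Peled, Sabag and Permuter [4] solved the $(0,k)$-RLL case. They also showed that for $d=2$, $C$ can be smaller than the capacity with advance knowledge of the erasures. For general $d$, Rameshwar and Kashyap [5] used the $Q$-graph method of [6] to prove that
$$\max_{\delta\in[0,\frac1{d+1}]}R(\delta)\le C\le\max_{\delta\in[0,\frac1{1+d\epsilon}]}R(\delta),\qquad R(\delta)=\frac{h_b(\delta)}{d\delta+\frac1{1-\epsilon}},\tag{1}$$
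where $h_b$ is the binary entropy function. They later stated [7, Theorem III.1] that $C$ equals
$$R^*=\max_{\boldsymbol\delta\in\Delta}R(\boldsymbol\delta),\qquad R(\boldsymbol\delta)=\frac{(1-\epsilon)\sum_{i=0}^d\epsilon^ih_b(\delta_i)}{\sum_{i=0}^d\epsilon^i+d(1-\epsilon)\sum_{i=0}^d\epsilon^i\delta_i}.\tag{2}$$
Here $\Delta$ is the set of nonnegative vectors $(\delta_0,\dots,\delta_d)$ with sum at most 1.

The upper bound $C\le R^*$ of [7] is correct. However, the coding scheme there is not checked against the constraint when a 0 is received after erasures, and the equality can fail. For instance, let $d=20$ and $\epsilon=1/2$. Taking $\delta_0=\dots=\delta_6=1/7$ in (2) gives $R^*>0.121$ bits, while the upper bound in (1) is $R(1/11)<0.116$ bits.

In this paper, we determine $C$ up to a factor that tends to 1 as $d\to\infty$, uniformly in $\epsilon$. For fixed $\epsilon$, the relative error is $O(\ln^2d/d)$. We also determine exactly when $C=R^*$.

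Our main technique is to cut time into pulse-position frames of $d+1$ slots. Ignoring the constraint between different frames gives an upper bound. We then show that, with feedback, this constraint can be restored at a small cost.

## II. Notation and Preliminaries

### A. Notation

From now on, rates are in nats. We write $N=d+1$, $\bar x=1-x$, $x^+=\max\{x,0\}$ and $\eta(x)=-x\ln x$. The set $\{a,a+1,\dots,b\}$ is written $[a:b]$. Throughout, $0<\epsilon<1$.

### B. Problem Definition

The output $Y_t$ equals the input $X_t\in\{0,1\}$ unless it is replaced by the erasure symbol "?". Erasures occur independently, with probability $\epsilon$.

An *encoder* sends $X_t=f_t(V,Y^{t-1})$, where the *seed* $V$ is independent of the erasures. The constraint must hold for all seeds and all output histories. A *code* of length $n$ consists of an encoder whose seed is a uniform message, and a decoder that estimates the message from $Y^n$. We let a code send 0s after time $n$. The feedback capacity $C=C^{\rm fb}_{(d,\infty)}(\epsilon)$ is the supremum of the rates attainable with vanishing average error probability.

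### C. Masses and Policies

As in [3], [4], [7], we track the seeds that the decoder has not ruled out. A seed $v$ is *consistent* with $y^t$ if $f_i(v,y^{i-1})=y_i$ at every unerased time $i\le t$. The *mass* of a set of seeds is its prior probability.

Let $m_t$ be the mass of the seeds consistent with $y^t$. Let $w_t$ be the mass of those that are consistent with $y^{t-1}$ and send a 1 at time $t$. For $t\le0$, set $m_t=1$ and $w_t=y_t=0$.

The probability of $y^t$ is $m_t$ times the probability of its erasure pattern. Hence, with $u_t=P(X_t=1\mid y^{t-1})$,
$$w_t=u_tm_{t-1},\qquad m_t=\begin{cases}m_{t-1},&y_t=\,?,\\ m_{t-1}-w_t,&y_t=0,\\ w_t,&y_t=1.\end{cases}\tag{3}$$

A *policy* is any rule that assigns a number $u_t\in[0,1]$ to each history $y^{t-1}$. It generates the outputs $?,0,1$ with probabilities $\epsilon,\bar\epsilon\bar u_t,\bar\epsilon u_t$, and it generates masses by (3). A step with $u_t=0$ is *idle*. The *information* of a block of time is the increase of $-\ln m_t$ over that block.

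### D. Bounds on Feedback Capacity

**Lemma II.1.** *Consider the following conditions.*

- *(A1) If one of $y_{t-d},\dots,y_{t-1}$ is a 1, then $w_t=0$.*
- *(A2) If none of them is a 1, then $\sum_{i=t-d}^{t}w_i\le m_{t-d-1}$.*

*Every encoder satisfies (A1) and (A2). Conversely, suppose that a policy satisfies (A1), and satisfies (A2) whenever $w_t>0$. If $-\frac1n\ln m_n\to\rho$ in probability, then $C\ge\rho$.*

*Proof.* For an encoder, (A1) is immediate. For (A2), consider the seeds consistent with $y^{t-d-1}$. Each sends at most one 1 during $[t-d:t]$. A seed that does so at time $i$ has sent only 0s earlier in this window, so it is consistent with $y^{i-1}$. These seeds therefore form disjoint sets of masses $w_{t-d},\dots,w_t$, which proves (A2).

The same argument shows that the seeds consistent with $y^{t-1}$ and permitted to send a 1 at time $t$ have mass
$$\nu_t=m_{t-d-1}-\sum_{i=t-d}^{t-1}w_i.$$

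Now take a policy as in the statement. Let $V=(V_1,V_2,\dots)$ have independent entries, uniform on $(0,1)$. Send a 1 at time $t$ exactly when $w_t>0$, the last $d$ inputs were 0s, and $V_t\le w_t/\nu_t$. By induction on $t$, this encoder has the prescribed masses.

We finish with Shannon's random coding argument [8]. Fix a small $\gamma>0$, and give each of $\lfloor e^{n(\rho-2\gamma)}\rfloor$ messages an independent seed. Decode to any message whose seed is consistent with $Y^n$. Given $Y^n$, a wrong seed is consistent with probability $m_n$. The expected error probability is thus at most $P(m_n>e^{-n(\rho-\gamma)})+e^{-n\gamma}$, which tends to 0. ∎

Each of our policies consists of i.i.d. cycles with finitely many outcomes. By the law of large numbers, $\rho$ is then the mean information of a cycle divided by its mean length.

**Lemma II.2.** *Suppose that a causal rule cuts the output sequence into blocks of lengths $L_k\le2d+1$ and informations $J_k$. For $c\ge0$, put*
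$$\Gamma_k=E[\,cL_k-J_k\mid\text{outputs before block }k\,].$$
*Let $\gamma\ge0$. If $\Gamma_k\ge0$ and $E[\Gamma_k+\Gamma_{k+1}]\ge2\gamma$ for every $k$ and every code, then $C\le c-\gamma/(2d+1)$.*

*Proof.* At least $n/(2d+1)$ blocks start by time $n$, and all of them end by time $n+2d$. Whether block $k$ starts by time $n$ is determined by the outputs before it. Summing over these blocks gives
$$E[-\ln m_n]\le c(n+2d)-\gamma\Big(\frac n{2d+1}-1\Big).$$
The posterior of the message is uniform on the consistent messages. Hence the left side is the mutual information between the message and $Y^n$, and Fano's inequality completes the proof. ∎

## III. Main Results

For $\mathbf a\in\Delta$ with $s=\sum_ja_j$, define
$$I(\mathbf a)=\bar\epsilon\sum_{j=0}^d\eta(a_j)+\eta(1-\bar\epsilon s),\qquad T(\mathbf a)=N+\bar\epsilon\sum_{j=0}^dja_j,\qquad U=\max_{\mathbf a\in\Delta}\frac{I(\mathbf a)}{T(\mathbf a)}.$$
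We show in Section IV-B that $U$ is the unique positive solution of
$$NU=\begin{cases}\ln(1+\bar\epsilon Z),&\epsilon Z\le1,\\ \bar\epsilon\ln Z+\eta(\epsilon),&\epsilon Z\ge1,\end{cases}\qquad\text{where }Z=\sum_{j=0}^de^{-jU}.\tag{4}$$

**Theorem III.1.**

1. *For all $d\ge1$ and $\epsilon\in(0,1)$,*
$$\Big(1-\frac52\sqrt{\frac{\epsilon\bar\epsilon}{N}}-\frac3N\Big)U\le C\le U.$$
2. *For each $\epsilon\in(0,1)$, there is a constant $c_\epsilon$ such that, for all sufficiently large $d$,*
$$\frac{\epsilon\bar\epsilon}{8N^2}\le U-C\le c_\epsilon\frac{\ln^3N}{N^2}.$$

The constructions behind this theorem are in Section IV, and its proof is in Section V. The following corollary compares $C$ with (1) and (2).

**Corollary III.1.** *For fixed $\epsilon$ and $d\to\infty$,*
$$(d+1)\,C=\bar\epsilon\,(\ln d-\ln\ln d-\ln\bar\epsilon)+\epsilon\ln\frac1\epsilon+o(1).$$
*The ratio of the lower bound in (1) to $C$ tends to $1/(2-\epsilon)$, and $R^*/C$ tends to $1/(1-\epsilon)$.*

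*Remark.* The upper bound in (1) is at least $R(\frac1{1+d\epsilon})\ge\frac{\bar\epsilon}N\ln(1+d\epsilon)$. For fixed $\epsilon$, it therefore exceeds $C$ by at least $(\bar\epsilon-o(1))\ln\ln d/d$.

Theorem III.1 is informative mainly for large $d$. Our second theorem, proved in Section VI, gives an improvement for small $d$ as well.

**Theorem III.2.** *Let $d\ge2$.*

1. *We have $C\ge R(\boldsymbol\delta)$ for every $\boldsymbol\delta\in\Delta$ with $\delta_0\ge\dots\ge\delta_d$ and*
$$\delta_0(1-\delta_{d-1})\le\delta_d.\tag{5}$$
2. *The maximizer in (2) is unique. If it satisfies (5), then $C=R^*$. Otherwise, $C<R^*$.*

*Remark.* Constant vectors satisfy (5), and they give exactly the lower bound in (1).

**Corollary III.2.**

1. *For every $d\ge3$ and every $\epsilon$, Theorem III.2 gives a lower bound strictly larger than that in (1).*
2. *We have $C=R^*$ if $d=2$, and also if $d\ge3$ and $\epsilon^d\ge\ln d/\ln(d+1)$.*
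3. *For every $d\ge3$, we have $C<R^*$ at all sufficiently small $\epsilon$.*
4. *Let $\epsilon_d=\inf\{\epsilon\in(0,1):C=R^*\}$. Then $1-\epsilon_d\sim1/(d^2\ln d)$ as $d\to\infty$.*

For $d=1$, the equality $C=R^*$ follows from [3]. Both corollaries are proved in Appendix B.

## IV. Construction of Framed Policies

### A. Frames

A *frame* consists of consecutive slots numbered from 0. If no 1 is received in slots $0,\dots,d$, the frame has length $N$. If the first 1 is received in slot $j\le d$, the frame ends after the $d$ idle steps that must follow, and has length $N+j$.

Condition on the outputs before a frame, and rescale masses so that the frame starts with mass 1. Let $\theta_j=1$ if slot $j$ is unerased, and $\theta_j=0$ otherwise. Let $\alpha_j$ be the value of $w$ in slot $j$ along the output path that has erasure pattern $\theta$ and contains no 1. Then $\alpha_j$ depends only on $\theta_0,\dots,\theta_{j-1}$, and (A2) gives $\sum_j\alpha_j\le1$.

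Given $\theta$, a 1 is received in slot $j$ with probability $\theta_j\alpha_j$, and the final mass is then $\alpha_j$. No 1 is received with probability
$$q=1-\sum_j\theta_j\alpha_j,$$
and the final mass is then $q$. Since $\theta_j$ is independent of $\alpha_j$, the information $J$ and the length $L$ of the frame satisfy
$$EJ=\bar\epsilon\sum_jE\eta(\alpha_j)+E\eta(q),\qquad EL=T(E\boldsymbol\alpha).\tag{6}$$

A frame has *profile* $\mathbf a\in\Delta$ if $\alpha_j=a_j$ for all $\theta$. This is the policy that uses $u=a_j/(1-\sum_{i<j}\theta_ia_i)$ in slot $j$. For such a frame, $Eq=1-\bar\epsilon s\ge\epsilon$ and $\operatorname{Var}q=\epsilon\bar\epsilon\sum_j a_j^2$. The inequality $\ln x\le x-1$ gives $E\eta(q)\ge\eta(Eq)-\operatorname{Var}(q)/Eq$. Hence
$$EJ\ge I(\mathbf a)-\bar\epsilon\max_ja_j.\tag{7}$$

### B. The Optimal Profile

The number $U$ is the unique $c$ for which $\max_{\mathbf a}[I(\mathbf a)-cT(\mathbf a)]=0$. Put $Z=\sum_je^{-jc}$ and $p_j=e^{-jc}/Z$. Then
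$$I(\mathbf a)-cT(\mathbf a)=\psi(s)-Nc-\bar\epsilon\sum_ja_j\ln\frac{a_j}{sp_j},\qquad\psi(s)=\bar\epsilon s\ln\frac Zs+\eta(1-\bar\epsilon s).\tag{8}$$
The sum in (8) is nonnegative, and it vanishes at $\mathbf a=s\mathbf p$. The function $\psi$ is concave, with $\psi'(s)=\bar\epsilon\ln\big(Z(1-\bar\epsilon s)/s\big)$. Its maximum on $[0,1]$ is thus at $s^*=\min\{1,Z/(1+\bar\epsilon Z)\}$.

Substituting $s^*$ gives (4), and shows that $s^*\mathbf p$ is an optimal profile. From now on, $Z$, $\mathbf p$ and $\psi$ are evaluated at $c=U$.

Both branches of (4) are at most $\ln(1+Z)$. Also, $Z=(1-e^{-NU})/(1-e^{-U})$, and $x/(1-e^{-x})\le1+x$ for $x>0$. Therefore
$$U\le\frac{\ln(N+1)}N,\qquad\frac1N\le\max_jp_j=\frac1Z\le U+\frac1N.\tag{9}$$
In particular, $Z\to\infty$ as $d\to\infty$.

### C. Joining Frames

For a profile $\mathbf a$ and an erasure pattern $\theta$, write
$$F_j=\sum_{i\le j}a_i,\qquad A_j=\sum_{i>j}a_i,\qquad B_j=\sum_{i>j}\bar\theta_ia_i,$$
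so that $q=1-s+B_{-1}$.

Any profile satisfies (A2) in the first frame, and also after $d$ idle steps. Suppose instead that a frame of profile $\mathbf a$ receives no 1, and is followed by $D$ idle steps and then a frame of profile $\mathbf a'$.

The window in (A2) that ends at slot $j$ of the new frame contains the old slots $i>j+D$. The unerased ones among these are already accounted for in $q$. Thus the right side of (A2) minus the left side is $q-B_{j+D}-qF'_j$. Hence (A2) holds throughout the new frame exactly when
$$B_{j+D}\le q\,(1-F'_j)\qquad\text{for all }j\in[0:d].\tag{10}$$
This always holds for $D=d$. The next lemma, proved in Appendix A, shows that a much shorter wait is enough on average.

**Lemma IV.1.** *Let $\mathbf a'=\mathbf a\in\Delta$ have positive entries proportional to $r^j$, where $0<r\le1$. Let $D(\theta)$ be the least $D\ge0$ that satisfies (10). Then*
$$E[qD]\le1+\tfrac52\sqrt{N\epsilon\bar\epsilon}.$$

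## V. Proof of Theorem III.1

### A. Upper Bounds on $C$

Cut the output of an arbitrary code into consecutive frames. In a given frame, put $\mathbf a=E\boldsymbol\alpha\in\Delta$, so that $Eq=1-\bar\epsilon s$. Since $\eta''\le-1$ on $(0,1]$, equation (6) gives
$$EJ\le I(\mathbf a)-\tfrac12\operatorname{Var}q\le U\,EL.\tag{11}$$
Lemma II.2 with $\gamma=0$ yields $C\le U$.

Next, fix $\epsilon$, and take $d$ so large that $\psi'(1)=\bar\epsilon\ln(\epsilon Z)\ge1$. Then $NU=\psi(1)$. By (8) and concavity,
$$UT(\mathbf a)-I(\mathbf a)\ge\psi(1)-\psi(s)\ge1-s.$$

Write $q=1-\bar\epsilon\Sigma-\Xi$, where $\Sigma=\sum_j\alpha_j$ and $\Xi=\sum_j(\theta_j-\bar\epsilon)\alpha_j$. The terms of $\Xi$ are martingale differences, so
$$\operatorname{Var}\Xi=\epsilon\bar\epsilon\sum_jE\alpha_j^2\ge\epsilon\bar\epsilon s^2/N.$$
Moreover, $\operatorname{Var}\Sigma\le E(1-\Sigma)^2\le1-s$, and $\operatorname{Var}\Xi\le2\operatorname{Var}q+2\operatorname{Var}\Sigma$. Hence $\operatorname{Var}q\ge\epsilon\bar\epsilon s^2/(2N)-(1-s)$. Now (11) gives
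$$E[UL-J]\ge\frac{1-s}2+\frac{\epsilon\bar\epsilon s^2}{4N}\ge\frac{\epsilon\bar\epsilon}{4N}.$$
Lemma II.2 then yields $C\le U-\epsilon\bar\epsilon/(8N^2)$.

### B. The Uniform Lower Bound

The bound is trivial for $N\le3$, so let $N\ge4$. Then $Nh_b(1/N)>2$, and (1) gives
$$U\ge C\ge R(1/N)\ge\tfrac12\bar\epsilon h_b(1/N)\ge\bar\epsilon/N.$$

Use the optimal profile $\mathbf a=s^*\mathbf p$ in every frame. After a frame that receives no 1, insert $D(\theta)$ idle steps. This policy meets the conditions of Lemma II.1. A frame and its wait form a cycle, of mean length $T(\mathbf a)+E[qD]$.

By (7) and (9), the mean information of a cycle is at least
$$UT(\mathbf a)-\bar\epsilon\,(U+1/N)\ge U\,(T(\mathbf a)-2).$$
Since $T(\mathbf a)\ge N$, we obtain
$$C\ge U\,\frac{T(\mathbf a)-2}{T(\mathbf a)+E[qD]}\ge U\Big(1-\frac{2+E[qD]}N\Big).$$
Lemma IV.1 completes the proof of part 1.

### C. The Lower Bound for Fixed $\epsilon$

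Here we avoid most of the waiting, by deforming the profile slightly from each frame to the next. In this subsection, implied constants depend only on $\epsilon$, and $d$ is large enough that $s^*=1$. Put
$$b=\frac3Z,\quad\zeta=\sqrt{b\ln(2N^2)},\quad\beta=\arcsin\big(\zeta\sqrt{2/\epsilon}\big),\quad\kappa=\frac{1+\epsilon}2,\quad K=\Big\lceil\frac{\ln N}{\ln(1/\kappa)}\Big\rceil.$$
By (9), we have $b=O(\ln N/N)$ and $N^{-1/2}\le\beta=O(\ln N/\sqrt N)$. In particular, $K\beta\to0$.

*The profiles.* For $k\in[0:K-1]$, let $g=k\beta$. Define $\phi_k$ on $[0,1]$ by
$$\phi_k(\sin^2\omega)=\sin^2\Omega_k(\omega),\qquad\Omega_k(\omega)=\big(\min\{\omega,\tfrac\pi2-g\}-g\big)^+,\qquad\omega\in[0,\tfrac\pi2].$$
Let $\mathbf a^{(k)}$ be the profile with partial sums $F_j=\phi_k(p_0+\dots+p_j)$. Its total is $s=\cos^22g$, so $1-s\le4g^2$.

For $g<\omega<\pi/2-g$, we have $\phi_k'=\sin(2\omega-2g)/\sin2\omega$, and hence
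$$|\phi_k'-1|\le\frac{2g}{\sin2\omega}\le2.$$
Outside this range, $\phi'_k=0$. It follows that $a^{(k)}_j\le3p_j\le b$.

*The loss in one frame.* Let $\mathbf a=\mathbf a^{(k)}$ and $\chi^2=\sum_j(a_j-p_j)^2/p_j$. For $k=0$, we have $\chi^2=0$. For $k\ge1$, the Cauchy–Schwarz inequality gives
$$\chi^2\le\int_0^1(\phi_k'(x)-1)^2\,dx\le2\sin^2g+4g^2\int_g^{\pi/2-g}\frac{d\omega}{\sin2\omega}\le2g^2+4g^2\ln\cot g=O(g^2\ln N).$$
Since $NU=\bar\epsilon\ln Z+\eta(\epsilon)$,
$$\begin{aligned}UT(\mathbf a)-I(\mathbf a)&=\bar\epsilon\sum_ja_j\ln\frac{a_j}{p_j}+\bar\epsilon(1-s)\ln Z+\eta(\epsilon)-\eta(1-\bar\epsilon s)\\&\le\chi^2+(1-s)(\ln N+1).\end{aligned}$$
The inequality uses $\ln x\le x-1$, and $\eta'\ge-1$ on $(0,1]$. Together with (7), this shows that a frame of profile $\mathbf a^{(k)}$ has
$$E[UL-J]\le O\big((k^2+1)\ln^3N/N\big).\tag{12}$$

*Good patterns.* Call $\theta$ *good* for $\mathbf a=\mathbf a^{(k)}$ if, for all $j\in[0:d]$,
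$$\Big(\sum_{i\le j}\bar\theta_ia_i\Big)^{1/2}\ge\sqrt{\epsilon F_j}-\zeta\qquad\text{and}\qquad\sqrt{B_j}\le\sqrt{\epsilon A_j}+\zeta.$$
Consider a sum of independent $[0,b]$-valued variables with mean $\mu$. By the Chernoff bound, its tail beyond a point $x$, on either side of $\mu$, has probability at most
$$\exp\Big(-\frac{x\ln(x/\mu)-x+\mu}b\Big)\le\exp\Big(-\frac{(\sqrt x-\sqrt\mu)^2}b\Big).$$
Hence $\theta$ fails to be good with probability at most $2Ne^{-\zeta^2/b}=1/N$.

We claim that after a good pattern, $\mathbf a'=\mathbf a^{(k+1)}$ satisfies (10) with $D=0$. Write $F_j=\sin^2\Omega$ and $F'_j=\sin^2\Omega'$, with angles in $[0,\pi/2]$. By construction, $\Omega'\le(\Omega-\beta)^+$.

If $\Omega'=0$, then (10) reads $B_j\le q$, which is true. Otherwise $\Omega-\Omega'\ge\beta$. Since $q-B_j\ge\sum_{i\le j}\bar\theta_ia_i$ and $A_j\le\cos^2\Omega$,
$$\sqrt{q-B_j}\,\cos\Omega'-\sqrt{B_j}\,\sin\Omega'\ge\sqrt\epsilon\,\sin(\Omega-\Omega')-\sqrt2\,\zeta\ge0.$$
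Rearranging and squaring gives $B_j\le q\cos^2\Omega'$, which is (10).

*The policy.* A cycle begins with a frame of profile $\mathbf a^{(0)}$. After a frame of profile $\mathbf a^{(k)}$, we proceed as follows.

- If the frame received a 1, the cycle ends.
- If it received no 1, its pattern was good, and $k+1<K$, a frame of profile $\mathbf a^{(k+1)}$ starts at once.
- In all other cases, the cycle ends after $d$ idle steps.

This policy meets the conditions of Lemma II.1. For large $d$, each frame receives no 1 with probability $1-\bar\epsilon s\le\kappa$. Thus the profile $\mathbf a^{(k)}$ is reached with probability at most $\kappa^k$. The third case occurs with probability at most $\sum_k\kappa^k/N+\kappa^K=O(1/N)$.

By (12) and (9), the length and information of a whole cycle therefore satisfy
$$E[UL-J]\le\sum_k\kappa^k\,O\Big(\frac{(k^2+1)\ln^3N}N\Big)+Ud\cdot O\Big(\frac1N\Big)=O\Big(\frac{\ln^3N}N\Big).$$
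A cycle has length at least $N$, so $C\ge U-O(\ln^3N/N^2)$. ∎

## VI. Proof of Theorem III.2

We now use the blocks that underlie the $Q$-graph of [7]; for $d=2$, that graph first appeared in [4]. A *run* passes through phases $0,1,\dots,d$ as long as erasures occur. It ends after $N$ erasures, or on a received 0, or $d$ steps after a received 1.

Given the past, a run is described by the vector $\mathbf u=(u_0,\dots,u_d)$ of policy values in its phases. For any code, (A2) applied along the all-erasure path gives $\mathbf u\in\Delta$. The mean information of the run is the numerator of $R(\mathbf u)$ in (2), and its mean length is the denominator.

*Proof of part 1.* Use $\boldsymbol\delta$ in every run. By Lemma II.1, it is enough to check (A2). Let $P_n(i)=\delta_i+\dots+\delta_{i+n-1}$, with indices taken modulo $N$. Then
$$\bar\delta_iP_n(0)\le P_n(i+1).\tag{13}$$
For $i=d$, this is trivial. For $i<d$, it holds term by term, because $\bar\delta_i\delta_k\le\bar\delta_{d-1}\delta_0\le\delta_d$ and $\delta_d$ is the smallest entry.

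Consider $n$ consecutive steps that start in phase $i$ with mass 1, with no 1 received before the last step. We claim that their values of $w$ sum to at most $P_n(i)$. The first step contributes $\delta_i$. By induction on $n$, the other steps contribute at most $P_{n-1}(i+1)$ if the first output is an erasure, and at most $\bar\delta_iP_{n-1}(0)$ if it is a 0. The claim now follows from (13).

Since $P_n(i)\le1$ for $n\le N$, condition (A2) holds. If the window begins with idle steps, or before time 1, we apply the claim to the rest of the window.

*Proof of part 2.* Let $\Gamma(\mathbf u)$ be $R^*$ times the denominator of $R(\mathbf u)$, minus its numerator. On $\Delta$, this function is continuous, nonnegative and strictly convex. Its unique zero is the maximizer $\boldsymbol\delta$ in (2). Lemma II.2 with $\gamma=0$ recovers the bound $C\le R^*$ of [7].

Since $h_b'(0^+)=\infty$, every $\delta_i$ is positive. With $\ell_i=\ln(\bar\delta_i/\delta_i)$, the Karush–Kuhn–Tucker conditions are
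$$\ell_i=dR^*+\lambda\epsilon^{-i},\qquad\lambda\ge0,\qquad\lambda\Big(1-\sum_i\delta_i\Big)=0.\tag{14}$$
Hence $\boldsymbol\delta$ is nonincreasing. If it satisfies (5), then part 1 gives $C=R^*$.

Suppose that (5) fails. Then $\boldsymbol\delta$ is not constant, so $\lambda>0$ and $\sum_i\delta_i=1$. In any code, a run with vector $\mathbf u$ consists of $d-1$ erasures followed by a 0 with probability $\epsilon^{d-1}\bar\epsilon\,\bar u_{d-1}$. On this event, (A2) forces the vector $\mathbf u'$ of the next run to satisfy
$$u_0+\dots+u_{d-1}+\bar u_{d-1}u'_0\le1.$$
Such pairs $(\mathbf u,\mathbf u')$ form a compact subset of $\Delta^2$ that does not contain $(\boldsymbol\delta,\boldsymbol\delta)$. So there is $\gamma_0>0$, independent of the code, with $\Gamma(\mathbf u)+\Gamma(\mathbf u')\ge2\gamma_0$ on this set. Since $\delta_{d-1}\le1/2$, we may decrease $\gamma_0$ so that $\Gamma(\mathbf u)<\gamma_0$ implies $u_{d-1}\le2/3$.

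Thus either $\Gamma(\mathbf u)\ge\gamma_0$, or $\Gamma(\mathbf u')\ge\gamma_0$ with conditional probability at least $\epsilon^{d-1}\bar\epsilon/3$. Lemma II.2 with $2\gamma=\gamma_0\epsilon^{d-1}\bar\epsilon/3$ gives $C<R^*$. ∎

## VII. Conclusions and Future Work

The scalar equation (4) gives the feedback capacity with relative error $O(d^{-1/2})$ uniformly in $\epsilon$, and with relative error $O(\ln^2d/d)$ for fixed $\epsilon$. The single inequality (5) decides when the formula of [7] is the exact capacity.

We have not obtained an exact finite formula when the maximizer violates (5). The first such case is $d=3$. It would also be of interest to find the correct power of $\ln N$ in part 2 of Theorem III.1.

## Appendix A

*Proof of Lemma IV.1.* Put $\xi_i=\bar\theta_i-\epsilon$, $S_l=\sum_{i<l}\xi_i$ for $l\in[0:N]$, and $z=\sum_{i=0}^dr^i$.

Suppose that $D=D(\theta)\ge1$. By minimality, there is a $j$ such that, with $k=j+D-1$,
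$$B_k>q(1-F_j)\ge qA_j.$$
In particular, $k<d$. The entries of $\mathbf a$ are nonincreasing, so $A_j-A_k\ge(D-1)a_k$. Also, $q=1-s+B_{-1}\ge B_{-1}/s$, because $B_{-1}\le s$. Therefore
$$q(D-1)\le\frac{B_k-A_kB_{-1}/s}{a_k}=\sum_{i>k}\xi_ir^{i-k}-\frac{A_k}{a_kz}\sum_{i=0}^d\xi_ir^i.$$
The weights $r^{i-k}$ are nonincreasing and at most 1. Summation by parts thus bounds the first sum by $\max_lS_l-\min_lS_l$. Since $0\le A_k\le a_kz$, we obtain
$$qD\le1+\max_lS_l+\max_l(-S_l)+\Big(-\sum_i\xi_ir^i\Big)^+.$$
This also holds when $D=0$.

The last sum has mean zero and variance at most $N\epsilon\bar\epsilon$. The last term therefore has expectation at most $\frac12\sqrt{N\epsilon\bar\epsilon}$.

For the maxima, we use a standard martingale bound (see [9]), whose proof is short. The variables $W_l=\max_{i\le l}S_i-S_l$ satisfy $W_{l+1}=(W_l-\xi_l)^+$, so $EW_{l+1}^2\le EW_l^2+\epsilon\bar\epsilon$. Hence $E\max_lS_l=EW_N\le\sqrt{N\epsilon\bar\epsilon}$. The same bound holds for $-S_l$, and the lemma follows. ∎

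## Appendix B

Let $C_0=\max_xh_b(x)/(1+dx)$ be the noiseless capacity, and let $x_0$ be its unique maximizer. Stationarity gives
$$dC_0=\ln(\bar x_0/x_0),\qquad x_0=(1-x_0)^N.$$
The second identity forces $x_0\to0$ and $Nx_0\to\infty$ as $d\to\infty$. Hence $\ln d-dC_0\to\infty$. Also, Jensen's inequality with weights proportional to $\epsilon^i$ gives
$$R^*\le\max_xR(x)\le\min\{C_0,\ \bar\epsilon\ln2\}.$$

*Proof of Corollary III.1.* By (9), $\ln Z\sim\ln N$. For large $d$, the second branch of (4) applies, so $NU\sim\bar\epsilon\ln N$. Consequently,
$$Z=\frac{1-e^{-NU}}{1-e^{-U}}\sim\frac N{\bar\epsilon\ln N}.$$
Substituting this in (4) and applying Theorem III.1 gives the expansion.

For $d\ge3$, the lower bound in (1) equals $R(1/N)$ [5, Appendix B], and $R(1/N)\sim\bar\epsilon\ln d/((2-\epsilon)d)$.

Finally, let $n=\lceil d/\ln d\rceil$, and set $\delta_0=\dots=\delta_{n-1}=1/n$ in (2). This gives $R^*\ge(1-o(1))\ln d/d$. For large $d$, we also have $R^*\le C_0\le\ln d/d$. The two limits follow. ∎

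*Proof of Corollary III.2.*

**1)** For $d\ge3$,
$$dR(1/N)\le\frac{d\,[\ln d+N\ln(1+1/d)]}{2d+1}<\frac{d\ln d+N}{2d+1}<\ln d.$$
For small $x>0$, the vector $(\frac1N+x,\frac1N,\dots,\frac1N,\frac1N-x)$ is nonincreasing and satisfies (5). The derivative of its rate at $x=0$ has the sign of $(1-\epsilon^d)(\ln d-dR(1/N))$, which is positive.

In the remaining parts, $\boldsymbol\delta$ is the maximizer in (2). Put $\Lambda=\ell_d-\ell_0$. By (14),
$$\Lambda=(\epsilon^{-d}-1)(\ell_0-dR^*)=(1-\epsilon^d)(\ell_d-dR^*).\tag{15}$$

**2)** Since $\delta_0\bar\delta_{d-1}/\delta_d=e^\Lambda\bar\delta_0\bar\delta_{d-1}/\bar\delta_d\le e^\Lambda\bar\delta_0$, condition (5) holds whenever $e^\Lambda\bar\delta_0\le1$.

Suppose that (5) fails. Then $\sum_i\delta_i=1$, so $\delta_0\ge1/N$ and $\ell_0\le\ln d$. If $\epsilon^d\ge\ln d/\ln N$, then (15) gives $\Lambda\le\ln(N/d)$. Hence $e^\Lambda\bar\delta_0\le1$, a contradiction.

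Now let $d=2$, with $\epsilon$ arbitrary. The failure of (5) gives $\bar\delta_0^2\le\bar\delta_0\bar\delta_1<\delta_0$. Thus $\bar\delta_0<1/\varphi$ and $\ell_0<\ln\varphi$, where $\varphi$ is the golden ratio. Since $(1+\epsilon)(1+2\bar\epsilon/3)<2.05$ and $2h_b(1/3)>1.27>2.05\ln\varphi$,
$$2R^*\ge\frac{2\bar\epsilon\,h_b(1/3)}{1+2\bar\epsilon/3}\ge(1-\epsilon^2)\ln\varphi.$$
Now (15) gives $\Lambda<\ln\varphi$. So $e^\Lambda\bar\delta_0<1$, again a contradiction.

**3)** Fix $d\ge3$, and suppose that (5) holds along a sequence $\epsilon\to0$. The function in (2) converges to $h_b(\delta_0)/(1+d\delta_0)$ uniformly on $\Delta$. Hence $R^*\to C_0$ and $\delta_0\to x_0$.

By (5), $\delta_d\ge\delta_0/2$, so $\ell_d$ stays bounded. For $i<d$, (14) gives $\ell_i-dR^*=\epsilon^{d-i}(\ell_d-dR^*)\to0$, and so $\delta_i\to x_0$. Taking limits in (5) and in $\sum_i\delta_i\le1$ gives
$$Nx_0-x_0^2\le1.$$
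On the other hand, for $N\ge4$,
$$(1-1.08/N)^N\ge0.73^4>0.27\ge1.08/N,$$
so $x_0>1.08/N$. Since $Nx-x^2$ is increasing on $[0,1]$, this gives $Nx_0-x_0^2>1.08-0.27^2>1$, a contradiction.

**4)** Part 2 gives $1-\epsilon_d\ge(1-o(1))/(d^2\ln d)$. For the reverse bound, let $d\to\infty$, and let $\epsilon=\epsilon(d)$ be any value at which (5) holds.

Since $\delta_{d-1}\le1/d$, we have $\delta_d\ge(1-1/d)\delta_0$. Hence $1\ge\delta_0+d\delta_d\ge d\delta_0$. It follows that
$$\Lambda=\ln\frac{\delta_0}{\delta_d}+\ln\Big(1+\frac{\delta_0-\delta_d}{1-\delta_0}\Big)\le\frac1{d-1}+\frac1{d(d-1)}.$$
Also $\delta_d\le1/N$, so $\ell_d\ge\ln d$. By (15),
$$(1-\epsilon^d)(\ln d-dR^*)\le\frac{1+o(1)}d.$$
The second factor is at least $\ln d-dC_0$, which tends to infinity. Hence $\epsilon^d\to1$, so $d\bar\epsilon\to0$ and $1-\epsilon^d\sim d\bar\epsilon$. Moreover, $dR^*\le d\bar\epsilon\ln2\to0$. The last display therefore gives $\bar\epsilon\le(1+o(1))/(d^2\ln d)$. ∎
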